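\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\dc}{d_{\mathcal C}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Step-Size Threshold and Error Rate\\ of the Riemannian Online Bootstrap}
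\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Hu, Jiang and Qiao proved that the full-path multiplier bootstrap is consistent for averaged Riemannian stochastic approximation with steps $\eta_k\asymp k^{-\alpha}$, $1/2<\alpha<1$. For independent data with finite moments and smooth population fields, we show that the same algorithm is consistent for all $1/4<\alpha<1$, even with nonsmooth sample scores. Below $\alpha=1/2$ the normalized error generally has a diverging bias, and the bootstrap reproduces it. For smooth scores, the bootstrap error over convex sets is $O(n^{-1/2}\sum_{k\le n}\eta_k^2)$. This is $O(n^{-1/2})$ for every $\alpha>1/2$, whereas the available bound for nonlinear Euclidean SGD is $n^{1/2-\alpha}$ up to logarithms. Scalar examples show that neither the threshold nor the rate can be improved, whatever the multiplier law. A fixed number of paths gives Student intervals with the same accuracy.
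\end{abstract}

\section{Introduction}
Directions, covariance matrices and subspaces are often estimated from a data stream by running stochastic approximation on a manifold and averaging the iterates intrinsically \citep{Bonnabel,Tripuraneni}. \citet{Chang} attach confidence statements to such averages by feeding the same observations to randomly weighted copies of the recursion. Their main result (Theorems 3.4--3.6) concerns steps of order $k^{-\alpha}$ with $\alpha\in(1/2,1)$. It says that the normalized error and its bootstrap counterpart share the limit $N(0,V)$, where
\[
V=H^{-1}Q(H^{-1})^\dagger ,
\]
$H$ is the derivative of the mean field and $Q$ is the noise covariance. It gives no rate.

Bias stands in the way of both a wider range of steps and a good rate. The $k$th iterate fluctuates on the scale $\eta_k^{1/2}$, and the nonlinearity of the mean field turns this fluctuation into a shift of order $n^{1/2-\alpha}$ in the normalized error. The validity proofs we know treat this shift as a remainder.

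We show that the bootstrap estimates the shift. A multiplier with unit mean and variance has $\E W^2=2$. A weighted path therefore carries twice the bias of the original path, and the difference of the two carries it exactly once. This leads to four results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{Range of validity.} For a mean field of smoothness $1+\rho$, the primitive condition of \citet{Chang} is $\alpha(1+\rho)>1$ with $\rho\le1$. We prove consistency under the same inequality for $1\le\rho\le3$. For smooth populations the range becomes $\alpha\in(1/4,1)$.
\item \emph{Rate.} For smooth scores the error in convex distance is $O(n^{-1/2}\sum_{k\le n}\eta_k^{(1+\rho)/2})$, with no further logarithmic factor. Any smooth retraction is allowed, as are nonsymmetric $H$ and signed or unbounded multipliers.
\item \emph{Few paths.} A recentered Student interval built from any $B\ge2$ paths is valid on the whole range. For smooth scores its coverage error obeys the bound in (ii).
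\item \emph{Sharpness.} The threshold and the rate are optimal for this algorithm, for each $\rho\in(1,3]$ and each multiplier law. For $\alpha\le1/4$ it fails on an analytic, strongly convex problem.
\end{enumerate}
These conclusions need stronger hypotheses than the abstract theorem of \citet{Chang}. We take independent data, an unbiased oracle, a stable $H$ and moments of all orders, while they allow martingale noise with second moments.

\subsection{Related work}
The weighted recursion is due to \citet{FangXuYang}, and its use with a fixed number of paths to \citet{LamWang}. On manifolds, \citet{Guan} give an alternative based on covariance estimation, again for $\alpha>1/2$.

The closest quantitative results are Euclidean. For strongly convex SGD with $\alpha\in(1/2,1)$, \citet[Theorem 1]{Sheshukova} bound the bootstrap error by $n^{1/2-\alpha}$ up to logarithms, under smoothness corresponding to $\rho=1$. \citet{Butyrin} reach $n^{-1/2}$ for $\alpha\in[1/2,1)$ when the recursion is linear, with bounded coefficients and weights. Such recursions have no nonlinear bias. \citet{Belomestny} exhibit an analytic SGD problem whose distance from its Gaussian limit has exact order $n^{1/2-\alpha}+n^{\alpha-1}$, which is never better than $n^{-1/4}$. Their example satisfies our assumptions with $\rho=3$, so the bootstrap error there is $O(n^{-1/2})$ for every $\alpha\in(1/2,1)$.

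A bias proportional to the step is well known: see \citet{Dieuleveut} for constant steps and \citet{Lauand} for decreasing steps with Markovian noise. \citet{Mammen} and \citet{CattaneoJansson} showed, for other estimators, that a bootstrap can reproduce a non-negligible bias. Our expansion is a polynomial version of the backward-equation method \citep{TalayTubaro}. Our normal approximation lemma combines the covariance identity of \citet{Chatterjee}, the recursive smoothing argument of \citet{SchulteYukich} and \citet{Kasprzak}, and a symmetry device of \citet{FangKoike}. Replacement differences of first and second order were used for linear recursions by \citet{Butyrin}.

Section~\ref{sec:method} recalls the algorithm and Section~\ref{sec:theory} states the results. The appendix contains primitive conditions, applications and all proofs.

\section{Methodology}\label{sec:method}
\subsection{Original and multiplier trajectories}
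Let $\M$ be a smooth $d$-dimensional Riemannian manifold with a smooth retraction $R$. Let $D,D_1,D_2,\dots$ be i.i.d., let $\Psi(x;D)\in T_x\M$ be jointly measurable, and let $x_\star$ be a zero of $\E\Psi(\cdot\,;D)$. The steps are
\[
\eta_k=\eta_0(k+k_0)^{-\alpha}\quad(k\ge1),\qquad \eta_0>0,\quad k_0\ge0,\quad\alpha\in(0,1).
\]
Given a deterministic $x_0$ and weights $w_k$, put
\begin{equation}\label{eq:alg}
x_k=\mathsf S\{x_{k-1},\eta_kw_k\Psi(x_{k-1};D_k)\},\qquad
\bar x_1=x_1,\qquad \bar x_k=\mathsf A_{1/k}(\bar x_{k-1},x_k).
\end{equation}
Here $\mathsf S(x,v)=R_x(-v)$ for $(x,v)$ near $(x_\star,0)$, and $\mathsf A_t(x,y)=R_x\{tR_x^{-1}(y)\}$ for $x,y$ near $x_\star$ and all $t\in[0,1]$. Elsewhere both maps need only be measurable, which leaves room for a safeguard.

The original path has $w_k=1$. A multiplier path $(x_k^\star,\bar x_k^\star)$ uses the same data with $w_k=W_k$. The $W_k$ are i.i.d., independent of the data, and have mean one, variance one and finite moments of all orders. This is the algorithm of \citet{Chang}.

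\subsection{Statistics and intervals}
A \emph{contrast} is a measurable map $\Gamma:\M\times\M\to\R^m$ that is $C^2$ near $(x_\star,x_\star)$ and vanishes on the diagonal. Let $J$ be its derivative in the second argument at $(x_\star,x_\star)$, and set
\[
Z_n=\sqrt n\,\Gamma(x_\star,\bar x_n),\qquad T_n^\star=\sqrt n\,\Gamma(\bar x_n,\bar x_n^\star).
\]
The choice $\Gamma(x,y)=\mathcal P_{x\to x_\star}R_x^{-1}(y)$, with parallel transport $\mathcal P$ and any completion away from the target, gives the intrinsic statistics of \citet{Chang}. It has $J=I$. The choice $\Gamma(x,y)=\phi(y)-\phi(x)$ covers a $C^2$ functional $\phi$.

For scalar $\phi$, run $B$ paths with independent weights and write $\hat\phi=\phi(\bar x_n)$. Let $q^\star_\gamma$, $\bar\phi^\star$ and $\hat\sigma^2$ be the empirical $\gamma$-quantile, the mean and the unbiased sample variance of the $B$ values $\phi(\bar x_n^{\star(b)})$. We consider the basic interval and a recentered Student interval:
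\begin{gather}
[\,2\hat\phi-q^\star_{1-\tau/2},\ 2\hat\phi-q^\star_{\tau/2}\,],\label{eq:basic}\\
2\hat\phi-\bar\phi^\star\ \pm\ t_{B-1,1-\tau/2}\,\hat\sigma\sqrt{1+1/B}.\label{eq:student}
\end{gather}

\section{Theoretical Results}\label{sec:theory}
Identify $T_{x_\star}\M$ isometrically with $\R^d$, and use $R_{x_\star}$ as a chart on a neighborhood of a small closed ball $\{|u|\le r\}$. With $\nabla$ denoting ordinary differentiation, put
\[
\psi(u;D)=\{\nabla R_{x_\star}(u)\}^{-1}\Psi\{R_{x_\star}(u);D\},\qquad G(u)=\E\psi(u;D),\qquad \mathsf Q(u)=\E\,\psi(u;D)^{\otimes2}.
\]
Let $\xi_k=\psi(0;D_k)$ and $Q=\mathsf Q(0)$. Norms $\|\cdot\|_p$ refer to the joint law of data and weights, and a star on $\Prob$, $\E$, $\Cov$ or $\cL$ means conditioning on the data. Let $\dc(P,P')=\sup_A|P(A)-P'(A)|$, the supremum being over convex Borel sets. The bootstrap error is
\[
\cE_n=\dc\{\cL^\star(T_n^\star),\cL(Z_n)\}.
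\]

\subsection{Conditions}
\begin{assumption}[Stability]\label{ass:stab}
For every $p<\infty$ there is $C_p$ such that $\|d(y_k,x_\star)\wedge1\|_p\le C_p\eta_k^{1/2}$ for all $k\ge1$ and $y_k\in\{x_k,\bar x_k,x_k^\star,\bar x_k^\star\}$.
\end{assumption}

\begin{assumption}[Population smoothness]\label{ass:pop}
For every $p<\infty$, $\sup_{|u|\le r}\|\psi(u;D)\|_p<\infty$, and $\|\psi(u;D)-\psi(0;D)\|_2\to0$ as $u\to0$. For some $\rho\in[1,3]$, a polynomial map $\widetilde G$ of degree at most three and a linear map $\dot Q$,
\[
G(u)=\widetilde G(u)+O(|u|^{1+\rho}),\qquad \mathsf Q(u)=Q+\dot Qu+O(|u|^{\rho-1}).
\]
The eigenvalues of $H=\nabla G(0)$ have positive real parts, and $JVJ^\dagger$ is positive definite.
\end{assumption}

\begin{assumption}[Samplewise smoothness, used only for rates]\label{ass:sample}
The map $\psi(\cdot\,;D)$ is differentiable on the ball, and $\sup|\psi|+\sup|\nabla\psi|+\Lip(\nabla\psi)\le\Lambda(D)$ there, where $\Lambda(D)$ has finite moments of all orders.
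\end{assumption}

Proposition~\ref{prop:stab} derives Assumption~\ref{ass:stab} from a drift condition, for every $\alpha\in(0,1)$. The expansions in Assumption~\ref{ass:pop} hold with $\rho=3$ when $G$ is $C^4$ and $\mathsf Q$ is $C^2$, which is possible with discontinuous scores. Throughout, write
\[
\nu=\frac{1+\rho}2,\qquad t_n=\sum_{k=1}^n\eta_k,\qquad s_n=\sum_{k=1}^n\eta_k^{\nu},\qquad \delta_n=\frac{s_n}{\sqrt n}.
\]
Then $\delta_n\to0$ if and only if $\alpha(1+\rho)>1$.

\subsection{Full-path validity}
Let $\Sigma_0$ solve $H\Sigma_0+\Sigma_0H^\dagger=Q$, and put $\mathsf b=-\frac12H^{-1}\nabla^2\widetilde G(0)[\Sigma_0]$.

\begin{theorem}[Joint expansion with doubled bias]\label{thm:joint}
Suppose Assumptions~\ref{ass:stab} and~\ref{ass:pop} hold and $\alpha(1+\rho)>1$. There are deterministic vectors $\beta_n=n^{-1/2}t_n\{\mathsf b+o(1)\}$ such that, under the joint law,
\begin{align*}
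\sqrt n\,R_{x_\star}^{-1}(\bar x_n)&=\beta_n-H^{-1}\frac1{\sqrt n}\sum_{k=1}^n\xi_k+o_p(1),\\
\sqrt n\,R_{x_\star}^{-1}(\bar x_n^\star)&=2\beta_n-H^{-1}\frac1{\sqrt n}\sum_{k=1}^nW_k\xi_k+o_p(1).
\end{align*}
\end{theorem}

\begin{theorem}[Conditional validity and its rate]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:joint}, $\cE_n\to0$ in probability. If Assumption~\ref{ass:sample} also holds, then $\|\cE_n\|_p\le C_p\delta_n$ for every $p<\infty$. In particular, for $\rho=3$ and $n\ge2$,
\[
\|\cE_n\|_p\le C_p\begin{cases}n^{-1/2},&1/2<\alpha<1,\\ n^{-1/2}\log n,&\alpha=1/2,\\ n^{1/2-2\alpha},&1/4<\alpha<1/2.\end{cases}
\]
\end{theorem}

For $\alpha>1/2$ we have $\beta_n\to0$, and Theorem~\ref{thm:joint} reduces to the linear representation of \citet{Chang}. For $\alpha<1/2$ and $J\mathsf b\ne0$, neither $Z_n$ nor $T_n^\star$ is tight, but their laws still merge. This agrees with their Proposition 3.8, where the bootstrap misses a bias of the \emph{oracle}. An oracle bias is multiplied by $\E W=1$ and cancels from the difference, whereas $\beta_n$ is multiplied by $\E W^2=2$.

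The geometry also needs a finer treatment than before. A quadratic bound on the intrinsic averaging error would be as large as $\beta_n$. In the chart $R_{x_\star}$ that error is in fact cubic for every smooth retraction (Lemma~\ref{lem:geom}), and its total effect is $O(\delta_n)$.

\subsection{Fixed-path inference}
\begin{theorem}[Joint law of finitely many paths]\label{thm:fixed}
Under the hypotheses of Theorem~\ref{thm:joint}, there are matrices $\Sigma_n\to JVJ^\dagger$ such that, for every fixed $B$,
\[
\dc\bigl\{\cL(Z_n,T_{n,1}^\star,\dots,T_{n,B}^\star),\ N(J\beta_n,\Sigma_n)^{\otimes(B+1)}\bigr\}\longrightarrow0 .
\]
Under Assumption~\ref{ass:sample} this distance is $O(\delta_n)$.
\end{theorem}

\begin{corollary}[Coverage]\label{cor:cover}
Let the hypotheses of Theorem~\ref{thm:joint} hold for the contrast of a scalar $\phi$. The coverage of \eqref{eq:basic} tends to $1-\tau$ if $B=B_n\to\infty$. The coverage of \eqref{eq:student} tends to $1-\tau$ for every fixed $B\ge2$, and equals $1-\tau+O(\delta_n)$ under Assumption~\ref{ass:sample}.
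\end{corollary}

The recentering is needed. The fixed-path interval of \citet{LamWang} and \citet{Chang} uses the pivot $Z_n/(B^{-1}\sum_bT_{n,b}^{\star2})^{1/2}$. By Theorem~\ref{thm:fixed}, its absolute value tends to one when $\alpha<1/2$ and $J\mathsf b\neq0$.

\subsection{The failure boundary}
\begin{theorem}[Sharpness]\label{thm:lower}
Fix $\rho\in(1,3]$, $\alpha\in(0,1)$ and any multiplier law allowed in Section~\ref{sec:method}. Take $\M=\R$, $R_x(v)=x+v$, $x_0=x_\star=0$, $\Gamma(x,y)=y-x$, no safeguard, and
\[
\Psi(x;D)=x+\epsilon|\sin x|^{1+\rho}+D,\qquad D\sim N(0,1),
\]
where $\epsilon=1/8$ if $\alpha(1+\rho)\le2$ and $\epsilon=0$ otherwise. Then Assumptions~\ref{ass:stab}--\ref{ass:sample} hold, and
\[
\E\cE_n\asymp\min\{1,\delta_n\}.
\]
If $\alpha(1+\rho)<1$, then $\cE_n\to1$ in probability.
\end{theorem}

At $\rho=3$ the example is analytic. Hence no further smoothness can lower the threshold $1/4$ or remove the logarithm at $\alpha=1/2$. The reason is that a weighted path multiplies the bias of order $\eta_k^2$ in this example by four, where a factor of two would be needed.

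\section{Concluding Remarks}
On smooth problems the worst-case error of the full-path bootstrap has exact order $\min\{1,n^{-1/2}\sum_{k\le n}\eta_k^2\}$. Square-summable steps give the rate $n^{-1/2}$, and consistency needs only $\sum_{k\le n}\eta_k^2=o(\sqrt n)$. Our constants depend on the model and the dimension. We have not determined the rate for nonsmooth scores, and we do not treat dependent data.

\appendix
\section{Theory Supplement}
\subsection{Primitive conditions}
\begin{proposition}[Stability for every step exponent]\label{prop:stab}
Write $\cV(x)=d(x,x_\star)^2$. Let $\mathcal K\ni x_0$ be a set preserved by $\mathsf S$ and $\mathsf A_t$, on which $\Log_x(x_\star)$ is defined. Suppose there are $c>0$ and $\kappa\in(\alpha,1]$ such that, for all $x,y\in\mathcal K$, $v\in T_x\M$, $t\in[0,1]$ and $p<\infty$,
\begin{gather}
\cV\{\mathsf S(x,v)\}\le\cV(x)+2\ip v{\Log_x(x_\star)}+C|v|^2,\label{eq:p1}\\
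\cV\{\mathsf A_t(x,y)\}\le(1-\kappa t)\cV(x)+Ct\,\cV(y),\label{eq:p2}\\
\ip{\E\Psi(x;D)}{\Log_x(x_\star)}\le-c\cV(x),\qquad\|\Psi(x;D)\|_p\le C_p\{1+d(x,x_\star)\}.\label{eq:p3}
\end{gather}
Then Assumption~\ref{ass:stab} holds, even without truncating the distance at one.
\end{proposition}

In Euclidean space, \eqref{eq:p1} and \eqref{eq:p2} hold with no safeguard. For the compact safeguard of \citet{Chang}, \eqref{eq:p1} follows from Taylor's formula for short steps and by enlarging $C$ for long ones. Conditions \eqref{eq:p2} and \eqref{eq:p3} are their averaging-basin and drift conditions, with all moments in place of two.

\subsection{Non-Euclidean applications}
On a Hadamard manifold, use exponential updates followed by projection onto a compact convex set $\mathcal K$ with $x_\star$ in its interior. Then \eqref{eq:p1} holds, and \eqref{eq:p2} holds with $\kappa=1$ by convexity of $\cV$. Assume below that $JVJ^\dagger$ is nonsingular.

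\paragraph{Fr\'echet means.} For compactly supported $D$, the score $-\Log_x(D)$ is smooth with locally bounded derivatives, and \eqref{eq:p3} follows from strong convexity. All three assumptions hold with $\rho=3$. This includes affine-invariant means of positive-definite matrices.

\paragraph{Geometric medians.} The score $-\Log_x(D)/d(x,D)$ is discontinuous. \citet{Chang} give a model on positive-definite matrices in which $D$ has a smooth compactly supported density. They verify the drift condition, $L^2$ continuity, and positive definiteness of $H$ and $Q$. Substitute $D=\operatorname{Exp}_x(v)$ in the first two moments of the score, writing $v$ in a smooth orthonormal frame. The singular factor $v/|v|$ then no longer depends on $x$, so $G$ and $\mathsf Q$ are smooth. The bootstrap is therefore consistent in this model for every $\alpha\in(1/4,1)$.

\subsection{Proofs}
We write $X_k=O_L(a_k)$ if $\|X_k\|_p\le C_pa_k$ for every $p<\infty$, uniformly in $k$ and in the horizon $n$. A bound $k^{-\infty}$ means $k^{-\gamma}$ for every $\gamma$. A \emph{generic path} is \eqref{eq:alg} with either choice of weights, and $\mu=\E w_k^2\in\{1,2\}$. Unless stated otherwise, the lemmas hold for every $\alpha\in(0,1)$, and those about paths assume Assumptions~\ref{ass:stab} and~\ref{ass:pop}.

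For $p\ge2$ we use two standard inequalities:
\begin{equation}\label{eq:burk}
\Bigl\|\sum_kd_k\Bigr\|_p^2\le C_p\sum_k\|d_k\|_p^2,\qquad\|F-\E F\|_p^2\le C_p\sum_i\|F-F^i\|_p^2 .
\end{equation}
The first is Burkholder's inequality for martingale differences $d_k$. In the second, $F$ is a function of independent variables and $F^i$ has the $i$th one resampled. It follows from the first, applied to the Doob martingale.

\subsubsection{Geometric and averaging lemmas}
\begin{lemma}[Step-size sums; cf.\ \citealp{PolyakJuditsky}]\label{lem:sums}
For $c>0$ and $\gamma\in\R$,
\begin{equation}\label{eq:sums}
\sum_{j=1}^k\eta_je^{-c(t_k-t_j)}j^{-\gamma}\le Ck^{-\gamma},\qquad\sum_{k\ge j}\eta_ke^{-c(t_k-t_j)}k^{-\gamma}\le Cj^{-\gamma}.
\end{equation}
Let $M$ be a matrix whose eigenvalues have positive real parts. Put $\Pi^M_{j,k}=\prod_{i=j+1}^k(I-\eta_iM)$ and $M_{k,n}=\eta_k\sum_{j=k}^n\Pi^M_{k,j}$. Then, for some $c>0$,
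\begin{equation}\label{eq:prod}
|\Pi^M_{j,k}|\le Ce^{-c(t_k-t_j)},\qquad|M_{k,n}-M^{-1}|\le C\{k^{\alpha-1}+e^{-c(t_n-t_k)}\}.
\end{equation}
\end{lemma}
\begin{proof}
Since $1/k=o(\eta_k)$, we have $(k/j)^{|\gamma|}\le Ce^{c(t_k-t_j)/2}$ for $j\le k$. This reduces \eqref{eq:sums} to $\gamma=0$, where it follows by comparison with an integral. By Lyapunov's theorem there is an inner product with $\ip y{My}\ge2c|y|^2$. In its norm $|I-\eta_kM|\le1-c\eta_k$ for large $k$, which gives the first bound in \eqref{eq:prod}. For the second, telescoping gives $\sum_{j=k}^n\eta_{j+1}\Pi^M_{k,j}=M^{-1}(I-\Pi^M_{k,n+1})$. Also $0\le\eta_k-\eta_{j+1}\le C(t_{j+1}-t_k)/k$. By \eqref{eq:sums}, replacing $\eta_{j+1}$ with $\eta_k$ therefore costs at most $C/(k\eta_k)$.
\end{proof}

We abbreviate $\Pi_{j,k}=\Pi^H_{j,k}$ and $P_k=H_{k,n}$. By \eqref{eq:prod} the $P_k$ are bounded, and
\begin{equation}\label{eq:Sigma}
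\frac1n\sum_{k=1}^n|P_k-H^{-1}|^2\to0,\qquad\Sigma_n:=\frac1n\sum_{k=1}^nJP_kQP_k^\dagger J^\dagger\to JVJ^\dagger .
\end{equation}

Let $\mathsf R(u,z)$ and $A_t(a,b)$ denote the retraction and the averaging map in the chart. Tangent vectors are represented through $\nabla R_{x_\star}(u)$, as in the definition of $\psi$.

\begin{lemma}[Cubic geometric errors]\label{lem:geom}
For small $z$, $\mathsf R(u,z)=u+z+K(u,z)[z,z]$, with $K$ smooth and $K(0,z)=0$. For small $a,b$, we have $A_t(a,b)=(1-t)a+tb+t\,q_t(a,b)$, where, uniformly in $t\in[0,1]$,
\[
|q_t(a,b)|\le C|a|\,|b-a|^2,\qquad|\nabla^lq_t(a,b)|\le C(|a|+|b|)^{3-l}\quad(l=1,2).
\]
\end{lemma}
\begin{proof}
A retraction satisfies $\mathsf R(u,0)=u$ and $\nabla_z\mathsf R(u,0)=I$, so we may take $K(u,z)=\int_0^1(1-s)\nabla_z^2\mathsf R(u,sz)\,ds$. The choice of chart gives $\mathsf R(0,z)=z$, whence $K(0,z)=0$.

Let $\lambda=\lambda(a,b)$ be the smooth local solution of $\mathsf R(a,\lambda)=b$. Then $|\lambda|\le C|b-a|$ and $\lambda=b-a-K(a,\lambda)[\lambda,\lambda]$. Substitution in $A_t(a,b)=\mathsf R(a,t\lambda)$ gives
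\[
q_t(a,b)=\{tK(a,t\lambda)-K(a,\lambda)\}[\lambda,\lambda].
\]
Since $|K(a,\cdot)|\le C|a|$, the first bound follows. So $q$ is smooth in $(t,a,b)$ and vanishes to third order at $a=b=0$, which gives the other two.
\end{proof}

For a generic path, let $u_k$ and $v_k$ be the coordinates of $x_k$ and $\bar x_k$. A point outside the image of the open ball of radius $r$ is assigned a fixed vector of norm $r$. Then $u_k$ and $v_k$ are bounded and $O_L(\eta_k^{1/2})$. Put
\[
\psi_k=\psi(u_{k-1};D_k),\qquad\zeta_k=w_k\psi_k-G(u_{k-1}),\qquad S_n=\sum_{k=1}^nu_k,\qquad\bar S_n=nv_n .
\]
The $\zeta_k$ are martingale differences and are $O_L(1)$. For a small $r_1>0$, let $\Omega_1=\emptyset$ and
\[
\Omega_k=\{|u_{k-1}|+|u_k|+|v_{k-1}|+\eta_k|w_k||\psi_k|\le r_1k^{-\alpha/4}\},\qquad k\ge2 .
\]
Under Assumption~\ref{ass:sample} we replace $|\psi_k|$ here by $\Lambda_k=\Lambda(D_k)$. Markov's inequality gives $\Prob(\Omega_k^c)=O(k^{-\infty})$. On $\Omega_k$ the local formulas apply, so
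\begin{equation}\label{eq:local}
u_k=\mathsf R(u_{k-1},-\eta_kw_k\psi_k),\qquad\bar S_k=\bar S_{k-1}+u_k+q_{1/k}(v_{k-1},u_k).
\end{equation}
By H\"older's inequality, any variable that is $O_L(k^C)$ becomes $O_L(k^{-\infty})$ when restricted to $\Omega_k^c$. This accounts for all exceptional steps below.

\begin{lemma}[Linearization and intrinsic averaging]\label{lem:lin}
A generic path has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $u_k=-\sum_{j\le k}\eta_j\Pi_{j,k}\zeta_j+O_L(\eta_k)$, and hence $\E u_k=O(\eta_k)$. Under Assumption~\ref{ass:sample}, $\zeta_j$ may be replaced by $w_j\xi_j$.
\item For uniformly bounded deterministic matrices $\mathrm C_k$, $\sum_{k\le n}\eta_k\mathrm C_ku_{k-1}=O_L(s_n)$.
\item $v_n=O_L(n^{-1/2}+\eta_n)$ and $\bar S_n=S_n+O_L(s_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:local} and $G(u)=Hu+O(|u|^2)$,
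\[
u_k=(I-\eta_kH)u_{k-1}-\eta_k\zeta_k+O_L(\eta_k^2).
\]
Iteration and Lemma~\ref{lem:sums} give the expansion in (i). Under Assumption~\ref{ass:sample}, the martingale differences $\zeta_j-w_j\xi_j$ are $O_L(\eta_j^{1/2})$. By \eqref{eq:burk} they contribute $O_L\{(\sum_j\eta_j^3|\Pi_{j,k}|^2)^{1/2}\}=O_L(\eta_k)$.

Insert (i) into the sum in (ii) and exchange the summations. The coefficient of $\zeta_j$ is $O(\eta_j)$ by \eqref{eq:sums}, so the sum is $O_L\{(\sum\eta_k^2)^{1/2}+\sum\eta_k^2\}$. This is $O_L(s_n)$, because $\nu\le2$ and $s_n\ge s_1>0$. The same computation without the factor $\eta_k$ gives $S_n=O_L(\sqrt n+t_n)$.

By Lemma~\ref{lem:geom}, the term $q_{1/k}$ in \eqref{eq:local} is $O_L(\eta_k^{3/2})$. Thus $\bar S_n=O_L(\sqrt n+t_n)$, and $t_n\asymp n\eta_n$ gives the bound on $v_n$. With this bound, the same term is $O_L(\eta_kk^{-1/2}+\eta_k^2)$. The sum $\sum_{k\le n}\eta_kk^{-1/2}$ is bounded if $\alpha>1/2$ and is at most $C\sum_{k\le n}\eta_k^2$ otherwise. This proves (iii).
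\end{proof}

Let $\widetilde\Gamma$ be a compactly supported $C^2$ function on $\R^{2d}$ that agrees near zero with the coordinate expression of $\Gamma$. From now on we take
\[
Z_n=\sqrt n\,\widetilde\Gamma(0,v_n),\qquad T_n^\star=\sqrt n\,\widetilde\Gamma(v_n,v_n^\star).
\]
This changes the statistics on an event of probability $O(n^{-\infty})$, and so changes $\cE_n$ by $O_L(n^{-\infty})$. We have $\widetilde\Gamma(a,b)=J(b-a)+O(|a|^2+|b|^2)$ and $1+n\eta_n^2\le Cs_n$. Lemma~\ref{lem:lin}(iii) therefore gives
\begin{equation}\label{eq:contrast}
Z_n=n^{-1/2}JS_n+O_L(\delta_n),\qquad T_n^\star=n^{-1/2}J(S_n^\star-S_n)+O_L(\delta_n).
\end{equation}

\subsubsection{The joint expansion and consistency}
Consider the finite-dimensional space of polynomial maps $g:\R^d\to\R^d$ of degree at most three with $g(0)=0$. Let $\mathcal Hg$ be the part of degree at most three of $(\nabla g)\widetilde G$. The operator $\mathcal H$ is block triangular with respect to degree. Its diagonal blocks send a homogeneous $g$ to $u\mapsto\nabla g(u)Hu$. The negative of such a block generates the semigroup $g\mapsto g\circ e^{-tH}$, which tends to zero. Hence all eigenvalues of $\mathcal H$ have positive real parts.

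With $\iota(u)=u$, define
\begin{equation}\label{eq:backward}
g_n=\iota,\qquad g_{k-1}=\iota+(I-\eta_k\mathcal H)g_k,\qquad f_k=\eta_kg_k=\mathcal H_{k,n}\iota\qquad(1\le k\le n).
\end{equation}
By Lemma~\ref{lem:sums}, $g_0$ and the $f_k$ have uniformly bounded coefficients. Their linear parts give $\nabla f_k(0)=P_k$. None of these polynomials depends on the weights. Set
\[
\beta_n=\frac1{2\sqrt n}\sum_{k=1}^n\eta_k\nabla^2f_k(0)[Q].
\]

\begin{lemma}[Expansion of a generic path]\label{lem:exp}
We have
\[
S_n=\mu\sqrt n\,\beta_n-\sum_{k=1}^n\nabla f_k(u_{k-1})\zeta_k+O_L(s_n),
\]
and $\beta_n=n^{-1/2}t_n\{\mathsf b+o(1)\}$.
\end{lemma}
\begin{proof}
Put $\Theta_k(u)=\frac12\nabla^2f_k(u)+\nabla f_k(u)K(u,0)$. Expand $z\mapsto g_k\{\mathsf R(u_{k-1},z)\}$ to second order. Its third derivative is $O(\eta_k^{-1})$, so \eqref{eq:local} gives
\[
g_k(u_k)-g_k(u_{k-1})=-w_k\nabla f_k(u_{k-1})\psi_k+\eta_kw_k^2\Theta_k(u_{k-1})[\psi_k^{\otimes2}]+O_L(\eta_k^2).
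\]
By Assumption~\ref{ass:pop} and \eqref{eq:backward},
\[
\nabla f_k(u)G(u)=\mathcal Hf_k(u)+O(|u|^{1+\rho})=u+g_k(u)-g_{k-1}(u)+O(|u|^{1+\rho}).
\]
Since $w_k\psi_k=\zeta_k+G(u_{k-1})$, the two displays combine to
\[
u_{k-1}+g_k(u_k)-g_{k-1}(u_{k-1})=-\nabla f_k(u_{k-1})\zeta_k+\eta_kw_k^2\Theta_k(u_{k-1})[\psi_k^{\otimes2}]+O_L(\eta_k^\nu).
\]
Summed over $k\le n$, the left side is $S_n+u_0-g_0(u_0)=S_n+O(1)$.

By \eqref{eq:burk}, replacing the quadratic terms by their conditional means given the past costs $O_L\{(\sum\eta_k^2)^{1/2}\}=O_L(s_n)$. These means are $\mu\eta_k\Theta_k(u_{k-1})[\mathsf Q(u_{k-1})]$. As $K(0,0)=0$ and $\rho-1\le2$,
\[
\Theta_k(u)[\mathsf Q(u)]=\tfrac12\nabla^2f_k(0)[Q]+\mathrm C_ku+O(|u|^{\rho-1})
\]
with bounded deterministic $\mathrm C_k$. The constant terms sum to $\mu\sqrt n\beta_n$. The linear terms contribute $O_L(s_n)$ by Lemma~\ref{lem:lin}(ii). So do the remainders, since $\eta_k|u_{k-1}|^{\rho-1}=O_L(\eta_k^\nu)$.

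To identify $\beta_n$, let $f=\mathcal H^{-1}\iota$. Lemma~\ref{lem:sums} gives $\sum_k\eta_k|f_k-f|=O(\log n)=o(t_n)$. The terms of degree one and two in $\mathcal Hf=\iota$ read
\[
\nabla f(0)=H^{-1},\qquad\nabla^2f(0)[u,Hu]=-\tfrac12H^{-1}\nabla^2\widetilde G(0)[u,u].
\]
Averaging the second identity over $u\sim N(0,\Sigma_0)$ yields $\frac12\nabla^2f(0)[Q]=\mathsf b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint} and of the limits in Theorems~\ref{thm:main} and~\ref{thm:fixed}]
The $L^2$ continuity of $\psi$ and bounded convergence give $\|\zeta_k-w_k\xi_k\|_2\to0$. Also $\nabla f_k(u_{k-1})=P_k+O_L(\eta_k^{1/2})$. By orthogonality of martingale differences and \eqref{eq:Sigma},
\[
n^{-1/2}\sum_{k\le n}\{\nabla f_k(u_{k-1})\zeta_k-H^{-1}w_k\xi_k\}\to0\quad\text{in }L^2 .
\]
Since $\delta_n\to0$, Lemmas~\ref{lem:exp} and~\ref{lem:lin}(iii), with $\mu=1$ and $\mu=2$, prove Theorem~\ref{thm:joint}. By \eqref{eq:contrast},
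\[
Z_n-J\beta_n=-\frac{JH^{-1}}{\sqrt n}\sum_{k\le n}\xi_k+o_p(1),\qquad T_n^\star-J\beta_n=-\frac{JH^{-1}}{\sqrt n}\sum_{k\le n}(W_k-1)\xi_k+o_p(1).
\]
For almost every data sequence, $n^{-1/2}\sum(W_k-1)\xi_k$ converges conditionally in law to $N(0,Q)$ \citep[Lemma 2.9.5]{vdVW}. A remainder that is $o_p(1)$ under the joint law is conditionally negligible, almost surely, along a further subsequence of any subsequence. Weak convergence to a nondegenerate Gaussian law implies convergence in $\dc$ \citep{RangaRao}. Hence both $\cL(Z_n-J\beta_n)$ and $\cL^\star(T_n^\star-J\beta_n)$ converge in $\dc$ to $N(0,JVJ^\dagger)$, the latter in probability. Translation invariance of $\dc$ gives $\cE_n\to0$ in probability.

The limit in Theorem~\ref{thm:fixed} follows in the same way from the ordinary central limit theorem. Indeed, the i.i.d.\ vectors $(\xi_k,(W_k^{(1)}-1)\xi_k,\dots,(W_k^{(B)}-1)\xi_k)$ have block-diagonal covariance with blocks $Q$.
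\end{proof}

\subsubsection{Matching means and covariances}
\begin{lemma}\label{lem:mom}
If Assumption~\ref{ass:sample} holds and $\alpha(1+\rho)>1$, then
\[
\E Z_n=J\beta_n+O(\delta_n),\qquad\E^\star T_n^\star=J\beta_n+O_L(\delta_n).
\]
Each of $\Cov Z_n$, $\Cov T_n^\star$ and $\E\Cov^\star T_n^\star$ equals $\Sigma_n+O(\delta_n)$.
\end{lemma}
\begin{proof}
Put $\varphi_k(u)=\nabla f_k(u)\{\psi(u;D_k)-G(u)\}$. By \eqref{eq:contrast} and Lemma~\ref{lem:exp}, $Z_n=J(\beta_n-Y_n)+O_L(\delta_n)$ and $T_n^\star=J(\beta_n-Y_n'-Y_n'')+O_L(\delta_n)$, with the martingale sums
\begin{gather*}
Y_n=\frac1{\sqrt n}\sum_{k\le n}\varphi_k(u_{k-1}),\qquad
Y_n'=\frac1{\sqrt n}\sum_{k\le n}(W_k-1)\nabla f_k(u^\star_{k-1})\psi(u^\star_{k-1};D_k),\\
Y_n''=\frac1{\sqrt n}\sum_{k\le n}\{\varphi_k(u^\star_{k-1})-\varphi_k(u_{k-1})\}.
\end{gather*}
This gives $\E Z_n$. Note that $\E^\star Y_n'=0$.

Lemma~\ref{lem:lin}(i), in the form with $w_j\xi_j$, gives $\E^\star u_k^\star-u_k=O_L(\eta_k)$. Moreover,
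\[
\varphi_k(u)=\varphi_k(0)+\nabla\varphi_k(0)u+O\{(1+\Lambda_k)|u|^2\}.
\]
Therefore $\E^\star\varphi_k(u^\star_{k-1})-\varphi_k(u_{k-1})=O_L(\eta_k)$. These variables are martingale differences for the filtration of the data. By \eqref{eq:burk}, $\E^\star Y_n''=O_L(\delta_n)$, which gives $\E^\star T_n^\star$.

The maps $u\mapsto\E\varphi_k(u)^{\otimes2}$ and $u\mapsto\E\{\nabla f_k(u)\psi(u;D)\}^{\otimes2}$ have uniformly bounded, uniformly Lipschitz derivatives. Both equal $P_kQP_k^\dagger$ at zero. On either path, $|\E u_{k-1}|+\E|u_{k-1}|^2\le C\eta_k$. Hence $JY_n$ and $JY_n'$ both have covariance $\Sigma_n+O(t_n/n)$. Also $\E|Y_n''|^2=O(t_n/n)$, and $Y_n'$ and $Y_n''$ are uncorrelated because $\E(W_k-1)=0$. By Cauchy--Schwarz, $t_n/n\le(n^{-1}\sum\eta_k^2)^{1/2}\le C\delta_n$. This proves the claims for $\Cov Z_n$ and $\Cov T_n^\star$. Finally, $\Cov T_n^\star-\E\Cov^\star T_n^\star=\Cov(\E^\star T_n^\star)=O(\delta_n^2)$.
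\end{proof}

\subsubsection{Replacement differences}
Let $(X_k,X_k')$, $k\ge1$, be independent pairs in which each component has the law of $(D_k,w_k)$. The coupling within a pair is arbitrary. For a function $F$ of $X=(X_k)$, let $F^j$ be its value when $X_j$ is replaced by $X_j'$. Put $\Delta_jF=F-F^j$ and, for $i\ne j$, $\Delta_i\Delta_jF=F-F^i-F^j+F^{ij}$.

\begin{lemma}\label{lem:diff}
Suppose Assumption~\ref{ass:sample} holds and fix $p\ge2$. There are numbers $\theta_{ij}=\theta_{ji}$ with $\sup_i\sum_{j\ne i}\theta_{ij}<\infty$ such that, uniformly in $n$ and in the couplings,
\[
\|\Delta_j\bar S_n\|_p\le C,\qquad\|\Delta_i\Delta_j\bar S_n\|_p\le\theta_{ij}.
\]
\end{lemma}
\begin{proof}
We use a discrete chain rule. Suppose $g$ has a Lipschitz derivative on a convex set containing $y,y^i,y^j,y^{ij}$. Then
\begin{equation}\label{eq:chain}
\Delta_jg(y)=\overline{\nabla g}\,\Delta_jy,\qquad|\Delta_i\Delta_jg(y)-\overline{\nabla g}\,\Delta_i\Delta_jy|\le\Lip(\nabla g)\,(|\Delta_iy|+|\Delta_iy^j|)\,|\Delta_jy^i|,
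\end{equation}
where $\overline{\nabla g}$ is the mean of $\nabla g$ over the segment $[y^j,y]$. The inequality follows by comparing this mean with the mean over $[y^{ij},y^i]$. At step $k$ we work on the intersection of the events $\Omega_k$ of the two or four paths involved. Its complement contributes $O_L(k^{-\infty})$.

\emph{Contraction.} Put $\mathsf F_k(u)=\mathsf R\{u,-\eta_kw_k\psi(u;D_k)\}$ and $\ell_k=\eta_k|w_k|\Lambda_k$. When $|u|$ and $\ell_k$ are at most $r_1k^{-\alpha/4}$, Lemma~\ref{lem:geom} gives
\[
|\nabla\mathsf F_k(u)-I+\eta_kw_k\nabla\psi(0;D_k)|\le Ck^{-\alpha/4}\ell_k,\qquad\Lip(\nabla\mathsf F_k)\le C\ell_k .
\]
Work in an inner product with $\ip y{Hy}\ge3c|y|^2$. Since $\E w_k\nabla\psi(0;D_k)=H$, Taylor's formula for $|\cdot|^p$ gives
\[
\E|y-\eta_kw_k\nabla\psi(0;D_k)y|^p\le(1-3cp\eta_k+C\eta_k^2)|y|^p .
\]
So for any random vector $U$ independent of $X_k$,
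\begin{equation}\label{eq:contract}
\bigl\|\,|U-\eta_kw_k\nabla\psi(0;D_k)U|+Ck^{-\alpha/4}\ell_k|U|\,\bigr\|_p\le\pi_k\|U\|_p,
\end{equation}
where $\pi_k$ is bounded and equals $1-c\eta_k$ for large $k$.

\emph{States.} For $j\le k$ let $a_{jk}=\eta_je^{-c(t_k-t_j)}+k^{-2}$. This array decreases in $k$, and by \eqref{eq:sums} its row and column sums are bounded. We have $\|\Delta_ju_j\|_p\le C\eta_j$. For $k>j$, \eqref{eq:chain} and \eqref{eq:contract} give $\|\Delta_ju_k\|_p\le\pi_k\|\Delta_ju_{k-1}\|_p+O(k^{-\infty})$. Thus, for every $p$,
\begin{equation}\label{eq:du}
\|\Delta_ju_k\|_p\le C_pa_{jk}.
\end{equation}

Now let $i<j$. Then $\Delta_i\Delta_ju_k=0$ for $k<j$. Both versions of $\mathsf F_j$ have derivative within $O_L(\eta_j)$ of the identity, so $\|\Delta_i\Delta_ju_j\|_p\le C\eta_ja_{ij}$. For $k>j$, use \eqref{eq:chain}, \eqref{eq:contract}, \eqref{eq:du} with exponent $2p$, and $a_{i,k-1}\le a_{ij}$. This gives
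\[
\|\Delta_i\Delta_ju_k\|_p\le\pi_k\|\Delta_i\Delta_ju_{k-1}\|_p+C\eta_ka_{ij}a_{j,k-1}.
\]
The last term is at least a fixed negative power of $k$, so it absorbs the exceptional events. Iterate and sum over $k$, using $\sum_{k\ge l}\eta_le^{-c(t_k-t_l)}\le C$:
\begin{equation}\label{eq:ddu}
\sum_{k\ge j}\|\Delta_i\Delta_ju_k\|_p\le Ca_{ij}\Bigl(1+\sum_{l\ge j}a_{jl}\Bigr)\le Ca_{ij}.
\end{equation}

\emph{Averages.} On $\{|a|+|b|\le r_1k^{-\alpha/4}\}$ we have $|\nabla q_t|\le Ck^{-\alpha/2}$ and $|\nabla^2q_t|\le Ck^{-\alpha/4}$. Since $v_{k-1}=\bar S_{k-1}/(k-1)$, \eqref{eq:local} gives, for $k\ge j$,
\[
\|\Delta_j\bar S_k\|_p\le(1+Ck^{-1-\alpha/2})\|\Delta_j\bar S_{k-1}\|_p+Ca_{jk}.
\]
The product of the factors converges, which proves the first claim. It follows that $\Delta_j(v_{k-1},u_k)=O_L(\hat a_{jk})$, where $\hat a_{jk}=a_{jk}+1/k$. For $i<j\le k$, \eqref{eq:chain} then gives
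\[
\|\Delta_i\Delta_j\bar S_k\|_p\le(1+Ck^{-1-\alpha/2})\|\Delta_i\Delta_j\bar S_{k-1}\|_p+C\|\Delta_i\Delta_ju_k\|_p+Ck^{-\alpha/4}\hat a_{ik}\hat a_{jk}.
\]
By \eqref{eq:ddu} we may take $\theta_{ij}=\theta_{ji}=C(a_{ij}+\sum_{k\ge j}k^{-\alpha/4}\hat a_{ik}\hat a_{jk})$. The row sums are bounded because $\sum_{l\le k}\hat a_{lk}\le C$ and $\sum_{k\ge l}k^{-\alpha/4}\hat a_{lk}\le C$.
\end{proof}

\subsubsection{Normal approximation and the rate}
Let $X_1,\dots,X_n$ be any independent variables, $X'$ an independent copy of $X$, and $F=F(X)$ a bounded vector in $\R^m$. Put $X^{[j]}=(X_1',\dots,X_j',X_{j+1},\dots,X_n)$, $\Delta_j=F-F^j$ and $\widetilde\Delta_j=F(X^{[j-1]})-F(X^{[j]})$. Define
\[
\mathsf T=\frac12\sum_j\Delta_j\otimes\widetilde\Delta_j,\qquad\mathsf U=n\sum_j|\Delta_j|^3|\widetilde\Delta_j|(1+\sqrt n|\Delta_j|)^2 .
\]
Exchanging $X_j$ and $X_j'$ swaps $F$ with $F^j$ and changes the signs of $\Delta_j$ and $\widetilde\Delta_j$. Since $\sum_j\widetilde\Delta_j=F(X)-F(X')$, we obtain the identity of \citet{Chatterjee},
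\begin{equation}\label{eq:covid}
\E\{g(F)(F-\E F)\}=\frac12\sum_j\E[\{g(F)-g(F^j)\}\widetilde\Delta_j].
\end{equation}
In particular $\E\mathsf T=\Cov F$.

\begin{lemma}\label{lem:stein}
Let $L\ge1$, and let $\Sigma$ be symmetric with eigenvalues in $[1/L,L]$. Then
\[
\dc\{\cL(F),N(\E F,\Sigma)\}\le C(m,L)\{n^{-1/2}+\|\mathsf T-\Sigma\|_2+\E(\mathsf U-L)_+\}.
\]
\end{lemma}
\begin{proof}
An affine change of variables multiplies $\mathsf U$ by at most a constant. After enlarging $L$, we may therefore assume $\E F=0$ and $\Sigma=I$. Let $\varrho$ be the distance to be bounded and let $N$ be standard normal. For a convex set $A$ with indicator $h$, put $h_s(x)=\E h(\sqrt{1-s^2}\,x+sN)$.

We use two known facts. First, for $0<t\le1/2$,
\begin{equation}\label{eq:smooth}
\varrho\le C_m\sup_A|\E h_t(F)-\E h(N)|+C_mt
\end{equation}
(\citealp{Gotze}; \citealp[Lemma 2.2]{SchulteYukich}). Second, $\Prob\{\dist(N,\partial A)\le y\}\le C_my$ for every convex $A$ and $y>0$ \citep{Ball}.

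The Ornstein--Uhlenbeck solution of $\operatorname{tr}\nabla^2\chi(x)-\ip x{\nabla\chi(x)}=h_t(x)-\E h(N)$ is
\[
\chi=-\int_t^1\{h_s-\E h(N)\}\frac{s\,ds}{1-s^2}.
\]
Write $x_s=\sqrt{1-s^2}\,x$. The derivative $\nabla^lh_s(x)$ is $(1-s^2)^{l/2}s^{-l}$ times the expectation of $h(x_s+sN)-h(x_s)$ against a Hermite tensor in $N$. This difference vanishes unless $s|N|\ge\dist(x_s,\partial A)$. Consequently, for $l=2,4$,
\begin{equation}\label{eq:der}
|\nabla^l\chi(x)|\le C\int_t^1s^{1-l}\omega_s(x)\,ds,\qquad\omega_s(x)=\{1+\dist(x_s,\partial A)/s\}^{-2}.
\end{equation}
The $y$-neighborhood of $\partial A$ is a difference of two nested convex sets. So for $s\le1/2$, the vector $\sqrt{1-s^2}F$ lies in it with probability at most $Cy+2\varrho$. Integration gives
\begin{equation}\label{eq:omega}
\E\omega_s(F)^2\le\E\omega_s(F)\le C(s+\varrho),
\end{equation}
and this bound is trivial for $s>1/2$.

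Apply \eqref{eq:covid} to the components of $\nabla\chi$. By the trapezoidal rule,
\[
\nabla\chi(F)-\nabla\chi(F^j)=\tfrac12\{\nabla^2\chi(F)+\nabla^2\chi(F^j)\}\Delta_j+O\Bigl(|\Delta_j|^3\sup_{[F^j,F]}|\nabla^4\chi|\Bigr).
\]
By the exchange symmetry, the two Hessian terms have the same expectation against $\widetilde\Delta_j$. If $s\ge t\ge n^{-1/2}$, then $\omega_s\le(1+\sqrt n|\Delta_j|)^2\omega_s(F)$ on the segment $[F^j,F]$. With $\vartheta=\|\mathsf T-I\|_2$, the bounds \eqref{eq:der} and \eqref{eq:omega} now give
\begin{align*}
|\E h_t(F)-\E h(N)|&\le C\vartheta\|\nabla^2\chi(F)\|_2+\frac Cn\,\E\Bigl\{\mathsf U\int_t^1s^{-3}\omega_s(F)\,ds\Bigr\}\\
&\le C\vartheta\{1+\sqrt\varrho\log(1/t)\}+\frac C{nt^2}\{L(t+\varrho)+\E(\mathsf U-L)_+\}.
\end{align*}
Take $t=\lambda(n^{-1/2}+\vartheta)$ with a constant $\lambda\ge1$. If $t>1/2$, the lemma is trivial. Otherwise $\vartheta\log(1/t)\le t\log(1/t)\le\sqrt t$, and \eqref{eq:smooth} yields
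\[
\varrho\le C\{t+\sqrt{t\varrho}+\lambda^{-2}\varrho+\E(\mathsf U-L)_+\},
\]
with $C$ independent of $\lambda$. Choose $\lambda$ so that $C\lambda^{-2}\le1/4$, and use $C\sqrt{t\varrho}\le\varrho/4+C^2t$.
\end{proof}

\begin{lemma}\label{lem:normal}
Suppose Assumption~\ref{ass:sample} holds. Let $F$ be $Z_n$, $T_n^\star$ or $(Z_n,T_{n,1}^\star,\dots,T_{n,B}^\star)$. Then
\begin{gather*}
\dc\{\cL(F),N(\E F,\Cov F)\}=O(n^{-1/2}),\\
\dc\{\cL^\star(T_n^\star),N(\E^\star T_n^\star,\E\Cov^\star T_n^\star)\}=O_L(n^{-1/2}),
\end{gather*}
provided in each case that the covariance matrix shown has a positive-definite limit.
\end{lemma}
\begin{proof}
Let $X_k$ consist of $D_k$ and the weights at time $k$. For the first bound, let $X_k'$ be an independent copy. For the second, take $X_k=(D_k,W_k)$ and $X_k'=(D_k,W_k')$, with only the weight resampled. Lemma~\ref{lem:diff} allows either coupling. Together with \eqref{eq:chain} applied to $\widetilde\Gamma$, it gives
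\[
\|\sqrt n\,\Delta_jF\|_p\le C,\qquad\|\sqrt n\,\Delta_i\Delta_jF\|_p\le C(\theta_{ij}+1/n).
\]
These bounds also apply at $X^{[j-1]}$, which has the same law as $X$.

Both $\mathsf T$ and $\mathsf U$ have the form $n^{-1}\sum_jg(\sqrt n\Delta_j,\sqrt n\widetilde\Delta_j)$, where $g$ and its local Lipschitz constant grow polynomially. In particular, $\E\mathsf U\le L$ for some constant $L$. Resample the whole pair $(X_i,X_i')$. The $i$th summand changes by $O_L(1)$. For $j\ne i$, the arguments of the $j$th summand change by second differences. By H\"older's inequality that summand changes by at most $C(\theta_{ij}+1/n)$ in $L^p$, with $\theta$ taken for the exponent $2p$. So $\mathsf T$ and $\mathsf U$ change by $O_L(1/n)$, and \eqref{eq:burk} gives
\[
\mathsf T-\E\mathsf T=O_L(n^{-1/2}),\qquad(\mathsf U-L)_+\le|\mathsf U-\E\mathsf U|=O_L(n^{-1/2}).
\]
Lemma~\ref{lem:stein} with $\Sigma=\E\mathsf T$ gives the first bound. For the second, apply that lemma conditionally on the data, with the deterministic matrix $\Sigma=\E\mathsf T=\E\Cov^\star T_n^\star$. Then take $L^p$ norms and use the conditional Jensen inequality.
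\end{proof}

\begin{proof}[Proof of the rates in Theorems~\ref{thm:main} and~\ref{thm:fixed}]
By Pinsker's inequality, Gaussian laws whose covariances are close to a fixed positive-definite matrix are Lipschitz in mean and covariance for total variation. Lemmas~\ref{lem:mom} and~\ref{lem:normal} thus place $\cL(Z_n)$ within $O(\delta_n)$ of $N(J\beta_n,\Sigma_n)$, and $\cL^\star(T_n^\star)$ within $O_L(\delta_n)$ of the same law. Hence $\cE_n=O_L(\delta_n)$.

The multiplier paths are conditionally independent, so for $b\ne b'$ Lemma~\ref{lem:mom} gives
\[
\Cov(Z_n,T_{n,b}^\star)=\Cov(Z_n,\E^\star T_n^\star)=O(\delta_n),\qquad\Cov(T_{n,b}^\star,T_{n,b'}^\star)=\Cov(\E^\star T_n^\star)=O(\delta_n^2).
\]
The mean and covariance of the joint vector are therefore within $O(\delta_n)$ of those of the product law. Lemma~\ref{lem:normal} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
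The interval \eqref{eq:basic} covers when $Z_n-J\beta_n$ lies between two empirical quantiles of the $T_{n,b}^\star-J\beta_n$. By the consistency proof and the Dvoretzky--Kiefer--Wolfowitz inequality, these quantiles converge in probability to those of $N(0,JVJ^\dagger)$. This is also the limit law of $Z_n-J\beta_n$.

Let $\bar T$ and $\hat\sigma_T$ be the sample mean and standard deviation of the $T_{n,b}^\star$. The interval \eqref{eq:student} misses exactly when
\[
\pm(Z_n-\bar T)>t_{B-1,1-\tau/2}\,\hat\sigma_T\sqrt{1+1/B}
\]
for one of the two signs. Since $\hat\sigma_T$ is a seminorm, these are two disjoint convex subsets of $\R^{B+1}$. Their total probability is $\tau$ under any nondegenerate i.i.d.\ Gaussian law. Now apply Theorem~\ref{thm:fixed}.
\end{proof}

\subsubsection{Verification of the state bounds}
\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Raise \eqref{eq:p1} to an integer power $p\ge1$. Since $|\Log_x(x_\star)|=\cV(x)^{1/2}$,
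\[
\cV\{\mathsf S(x,v)\}^p\le\cV(x)^p+2p\cV(x)^{p-1}\ip v{\Log_x(x_\star)}+C\{\cV(x)^{p-1}|v|^2+|v|^{2p}\}.
\]
For a generic path put $m_{p,k}=\E\cV(x_k)^p$, with $m_{0,k}=1$. By \eqref{eq:p3} and $\E w_k=1$,
\[
m_{p,k}\le(1-2pc\eta_k+C\eta_k^2)m_{p,k-1}+C\eta_k^2m_{p-1,k-1}+C\eta_k^{2p}.
\]
Induction on $p$ and \eqref{eq:sums} give $m_{p,k}=O(\eta_k^p)$. By \eqref{eq:p2} and Minkowski's inequality, $y_k=\|\cV(\bar x_k)\|_p$ satisfies $y_k\le(1-\kappa/k)y_{k-1}+Ck^{-1-\alpha}$. As $\kappa>\alpha$, it follows that $y_k\le C\sum_{j\le k}(j/k)^\kappa j^{-1-\alpha}\le Ck^{-\alpha}$.
\end{proof}

\subsubsection{Proof of sharpness}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The mean field has a Lipschitz derivative with values in $[1/2,3/2]$, so Proposition~\ref{prop:stab} applies. The other assumptions hold with $\widetilde G(u)=u$, $\dot Q=0$ and $H=Q=1$. The untruncated moment bounds show that $x_k-u_k$ and $\bar x_k-v_k$ are $O_L(k^{-\infty})$, so we need not distinguish states from coordinates. The upper bound on $\E\cE_n$ follows from Theorem~\ref{thm:main} and $\cE_n\le1$.

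\emph{The case $\alpha(1+\rho)\le2$.} Here $s_n\to\infty$. A generic path satisfies exactly
\begin{equation}\label{eq:example}
\sum_{k\le n}x_k=-\sum_{k\le n}P_k\bigl\{w_kD_k+(w_k-1)G(x_{k-1})+\epsilon|\sin x_{k-1}|^{2\nu}\bigr\}.
\end{equation}
By Lemma~\ref{lem:lin}(i), $x_k=-\sum_{j\le k}\eta_j\Pi_{j,k}w_jD_j+O_L(\eta_k)$. The variance $\sigma_k^2$ of this sum obeys $\sigma_k^2=(1-\eta_k)^2\sigma_{k-1}^2+\mu\eta_k^2$. Thus $e_k=\sigma_k^2-\mu\eta_k/2$ satisfies
\[
e_k=(1-\eta_k)^2e_{k-1}+O(\eta_k/k+\eta_k^3),
\]
and \eqref{eq:sums} gives $e_k=o(\eta_k)$. The third absolute moments of the summands add up to $O(\eta_k^2)$. Lyapunov's central limit theorem and uniform integrability therefore give
\[
\E|\sin x_k|^{2\nu}\sim(\mu\eta_k/2)^\nu\,\E|D|^{2\nu}.
\]
Since $\nu>1$, Lemma~\ref{lem:sums} gives $\sum_k|P_k-1|\eta_k^\nu=O(1)$. Put $c_\nu=\epsilon2^{-\nu}\E|D|^{2\nu}$. Taking expectations in \eqref{eq:example} for $\mu=1$ and $\mu=2$, we find
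\[
\E Z_n\sim-c_\nu\delta_n,\qquad\E T_n^\star\sim-(2^\nu-1)c_\nu\delta_n .
\]
So $\gamma_n=(\E Z_n-\E T_n^\star)/2\sim(2^{\nu-1}-1)c_\nu\delta_n$, and the constant is positive.

By \eqref{eq:du}, $\|\Delta_j|\sin x_k|^{2\nu}\|_2\le C\eta_k^{\rho/2}a_{jk}$. By \eqref{eq:burk}, the sum of the last terms in \eqref{eq:example} then has variance $O(\sum_{j\le n}\eta_j^\rho)=o(n)$. The middle terms are martingale differences tending to zero in $L^2$. With \eqref{eq:Sigma}, this shows that the variances of $Z_n$ and $T_n^\star$ both tend to one.

Let $A_n$ be the half-line to the left of $(\E Z_n+\E T_n^\star)/2$, and let $\Phi$ be the standard normal distribution function. The first bound of Lemma~\ref{lem:normal} holds for every $\alpha\in(0,1)$, and gives
\[
\E\cE_n\ge\Prob(T_n^\star\in A_n)-\Prob(Z_n\in A_n)\ge2\Phi[\gamma_n\{1+o(1)\}]-1-Cn^{-1/2}.
\]
Since $n^{-1/2}=o(\delta_n)$, the right side is at least $c\min\{1,\delta_n\}$ for large $n$. It tends to one when $\alpha(1+\rho)<1$, because then $\delta_n\to\infty$.

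\emph{The case $\alpha(1+\rho)>2$.} Here $\delta_n\asymp n^{-1/2}$ and the recursion is linear. We use Le Cam's two-point argument. If $D\sim N(0,\sigma^2)$, then $Z_n\sim N(0,\sigma^2\Sigma_n)$ with $\Sigma_n>0$. The bootstrap law is a function of $D_1,\dots,D_n$ that does not involve $\sigma$. By scale equivariance, $\E\cE_n$ does not depend on $\sigma$.

Compare $\sigma=1$ with $\sigma=1+n^{-1/2}/2$. The Kullback--Leibler divergence between the two data laws is at most $n(\sigma-1)^2=1/4$, so their total variation distance is at most $1/2$. The two laws of $Z_n$ are at convex distance at least $\Phi(1)-\Phi(1/\sigma)\ge cn^{-1/2}$. Integrating the triangle inequality against the minimum of the two data densities gives $2\E\cE_n\ge cn^{-1/2}/2$.
\end{proof}

\end{document}
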